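# If there is no Cold Posterior Effect, there is little to gain from Data Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks often predict better at temperatures $T<1$, and this cold posterior effect (CPE) is strongest under data augmentation (DA). We show that the link is forced. For every model, prior and augmentation, the posterior at temperature $T$ built from $n$ augmented examples is matched, up to an explicit error, by Bayesian inference on $O(n/T)$ examples without augmentation. Hence *an augmentation that is worth $K$ times more data can deliver that gain only at $T\lesssim 1/K$*. We prove matching converses for infinite-width networks and for deep networks of finite width. In both, cooling by a factor $\lambda$ is worth $\lambda$ times more data, at least until $T$ approaches a measure $\kappa$ of the similarity between augmented views of one input.

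## 1 Introduction

Wenzel et al. (2020) observed that Bayesian neural networks predict better when the posterior is sharpened with a temperature $T=1/\lambda<1$. Among the proposed causes of this cold posterior effect (CPE), data augmentation (DA) has the clearest empirical support. In several studies the effect appears when DA is switched on and largely disappears when it is switched off (Izmailov et al., 2021; Noci et al., 2021; Fortuin et al., 2022).

One explanation is that the augmented loss is not a log-likelihood. However, Nabarro et al. (2022) built proper likelihoods that include DA, and the CPE remained.

A second explanation is that DA enlarges the effective sample size (Osawa et al., 2019; Izmailov et al., 2021). Bachmann et al. (2022) made this exact in a Gaussian mean model and conjectured that the best temperature in general measures an effective number of augmentations. Kapoor et al. (2022) argued that DA softens the likelihood. Against this view, Nabarro et al. (2022) objected that augmented copies share one label and cannot be counted as new observations.

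Zhang et al. (2023) related the CPE to underfitting. They showed that DA strengthens the CPE exactly when it increases a posterior covariance between training and test performance, and interpreted this as DA supplying information about the data distribution. Their criterion does not say for which models the covariance increases. More generally, these works leave open whether a useful augmentation *must* produce a CPE, or whether a better architecture, prior or likelihood could collect its benefit at $T=1$.

This work shows that it must, once the benefit is large. The information that DA supplies has to be stored in the posterior, and storing it requires moving away from the prior. At inverse temperature $\lambda$ the posterior can move by only $O(\lambda n)$ nats, however informative the augmentation is. Ordinary Bayesian inference can move that far with $O(\lambda n)$ plain examples.

**Contributions.** **(i)** In Section 3 we prove that DA at inverse temperature $\lambda$ is worth at most $O(\lambda)$ times more data, for every model and prior. For the Gibbs loss we find the optimal constant. **(ii)** In Section 4 we prove the converse for infinite-width classifiers, for every data distribution and every valid augmentation. **(iii)** In Section 5 we determine the sample complexity of deep networks of finite width as a function of $\lambda$. There, DA creates a CPE as large as the whole learnable signal.

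## 2 Background

### 2.1 Notation

The data $z_i=(x_i,y_i)$ are drawn independently from $\nu$, with labels in $\{1,\dots,Y\}$. A model $p(y|x,\theta)$ has log-loss $\ell(\theta,z)=-\ln p(y|x,\theta)$ and expected loss $L(\theta)=\mathbb E_z\ell(\theta,z)$. The prior is $\pi$, and we assume $L_0=\mathbb E_\pi L<\infty$. The Gibbs loss and the Bayes loss of a distribution $\rho$ over $\theta$ are

$$G(\rho)=\mathbb E_\rho L(\theta),\qquad B(\rho)=\mathbb E_z\big[-\ln \mathbb E_\rho\, p(y|x,\theta)\big]\le G(\rho).$$

We will use the index of resolvability (Barron & Cover, 1991; Barron, 1998) and one increasing function $c$:

$$r(m)=\inf_\rho\Big\{G(\rho)+\frac{\mathrm{KL}(\rho\|\pi)}m\Big\},\qquad c(u)=\frac{u}{1-e^{-u}}\le 1+u .$$

### 2.2 (Generalized) Bayesian learning with DA

An augmentation is a distribution $\mu$ over input transformations $t$, and we write $tz=(tx,y)$. It is *valid* if $tz\sim\nu$ when $z\sim\nu$ and $t\sim\mu$ are independent. Standard DA trains on

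$$\ell_{\rm DA}(\theta,z)=\mathbb E_t\,\ell(\theta,tz).$$

The proper likelihoods of Nabarro et al. (2022) average probabilities or logits over $t$ instead. By Jensen's inequality their losses lie between $0$ and $\ell_{\rm DA}$.

To cover all of these, let $A(\theta,z)\ge0$ be any training loss. Its tempered posterior is

$$\rho_n^\lambda(d\theta)\propto \exp\Big(-\lambda\sum_{i=1}^nA(\theta,z_i)\Big)\pi(d\theta),$$

which minimizes

$$\lambda\sum_{i=1}^n\mathbb E_\rho A(\theta,z_i)+\mathrm{KL}(\rho\|\pi). \tag{1}$$

We write $G^A_n(\lambda)$ and $B^A_n(\lambda)$ for its Gibbs and Bayes losses, averaged over the training data. The superscript DA stands for $A=\ell_{\rm DA}$. No superscript means $A=\ell$, and $B_n=B_n(1)$ is the loss of ordinary Bayesian inference. A bar averages a learning curve over sample sizes, as in $\bar B_n=\frac1n\sum_{k=0}^{n-1}B_k$.

We say that a loss has a *CPE of size $\delta$* if some $\lambda>1$ improves on $\lambda=1$ by at least $\delta$. This is the finite improvement measured by Wenzel et al. (2020). Zhang et al. (2023) use the derivative at $\lambda=1$ instead.

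## 3 A large gain from DA implies the CPE

We begin with the Gibbs loss. The proofs for this section are in Appendix A.

**Theorem 1.** *Take any model, prior and data distribution.*

*(a) For every valid augmentation and every $\lambda\le1$,*
$$\bar B_n\le \bar G_n^{\rm DA}(\lambda).$$

*(b) Let $A\geq 0$ satisfy $\mathbb E_zA(\theta,z)\le L(\theta)$ for all $\theta$. For all $\lambda>0$ and all $n,m\geq1$,*
$$\bar B_m\le r(m)\le c\Big(\frac{\lambda n}{m}\Big)\,\bar G^A_n(\lambda).$$
*The second inequality holds for all real $m>0$.*

Part (a) says that, without cooling, networks sampled under DA never beat the Bayesian model average that ignores DA, on average over sample sizes. Part (b) gives the exchange rate between temperature and data. It applies to every valid augmentation with any of the three training losses. Its constant cannot be improved.

**Proposition 2.** *For every $u>0$ there are models and parameters with $\lambda n/m\to u$ along which $\bar B_m/\bar G_n(\lambda)$ comes arbitrarily close to $c(u)$.*

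If $\ell\le M$, then $\ell\le c(M)(1-e^{-\ell})$ and so $G\le c(M)B$. Theorem 1 then holds for the Bayes loss up to the factor $c(M)$.

Without such a bound, an ensemble can be much better than its members, and we must let the learner without DA use ensembles too. For $S\ge0$, consider the model with prior $\pi^{\otimes S}$ and likelihood

$$p(y|x,\theta_1,\dots,\theta_S)=\frac{1+\sum_{j=1}^S p(y|x,\theta_j)}{S+Y}.$$

Let $\bar B_m^{(S)}$ be its averaged Bayes loss at $\lambda=1$ without DA, and put $B^{\rm ens}_m=\inf_S\bar B^{(S)}_m$. This benchmark knows nothing about the augmentation.

**Theorem 3.** *Let $A\ge0$ be any training loss, and put $A_0=\mathbb E_\pi\mathbb E_zA$. Let $\hat\rho$ be any data-dependent distribution whose objective (1) is no larger than that of the prior. Then for all $\lambda>0$ and $n,m\ge1$,*

$$B^{\rm ens}_m\le \mathbb E\,B(\hat\rho)+2\sqrt{YA_0\,\frac{\lambda n}{m}}. \tag{2}$$

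*Suppose moreover that the model is perfectly specified: $\theta^*\sim\pi$ is independent of the inputs and $y\sim p(\cdot|x,\theta^*)$. Then (2) holds with $B_m$ in place of $B_m^{\rm ens}$, once all quantities are averaged over $\theta^*$. The loss $A$ may depend on $\theta^*$.*

The theorem covers the exact tempered posterior, and also variational inference over any family that contains the prior. The augmentation need not be valid, and it may be designed with full knowledge of the truth. When it is valid, $A_0\le L_0$.

**Corollary 4.** *Let the augmentation be valid, let $K\ge1$ be an integer, and let $\lambda^*,\delta>0$.*

*(a) If $\bar G_n^{\rm DA}(\lambda^*)\le\bar B_n-\delta$, then $\bar G_n^{\rm DA}$ has a CPE of size $\delta$.*

*(b) If $\bar G^{\rm DA}_n(\lambda^*)<\frac12\bar B_{Kn}$, then $\lambda^*>K$.*

*(c) If $B_n^{\rm DA}(\lambda^*)\le B^{\rm ens}_{Kn}-\delta$, then*
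$$B_n^{\rm DA}(\lambda)\ge B_n^{\rm DA}(\lambda^*)+\frac\delta2\qquad\text{for all }\lambda\le \frac{K\delta^2}{16YL_0}.$$
*In particular, the Bayes loss has a CPE of size $\delta/2$ whenever $K\ge16YL_0/\delta^2$. Under perfect specification, $B^{\rm ens}_{Kn}$ can be replaced by $B_{Kn}$.*

**Insight 1.** An augmentation that outperforms $K$ times more data does so only at $T\lesssim1/K$. Equivalently, if there is no CPE, then DA is worth at most a constant factor of data. This is true even when the prior and the likelihood are exactly right. Making the training loss a proper likelihood does not help, since the bound uses only that the loss is nonnegative and of bounded mean under the prior.

## 4 Infinite-width networks: cooling is worth more data

We now ask whether cooling delivers the gain that Section 3 allows. For any model and any valid augmentation, comparing (1) with a fixed $\rho$ gives

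$$\mathbb E\,\mathbb E_{\rho_n^\lambda}\Big[\frac1n\sum_{i=1}^n\ell_{\rm DA}(\theta,z_i)\Big]\le r(\lambda n). \tag{3}$$

Only the gap between test and training loss can therefore prevent the gain. We show that DA keeps this gap small.

Let $p(\cdot|x,\theta)=\mathrm{softmax}(\theta\phi(x))$, where $\phi(x)\in\ell^2$, $|\phi(x)|^2\le v$, and $\theta$ has independent standard Gaussian entries. This is Gaussian process classification, which includes infinite-width networks and Bayesian last layers. Define

$$\kappa=\sup_x\big\|\mathbb E_t\,\phi(tx)\phi(tx)^\top\big\|_{\rm op}\le v .$$

The norm is the top eigenvalue of the prior covariance among the views of one input. It equals $|\phi(x)|^2$ if the features are invariant, and it is at most $v/K$ for $K$ equally likely uncorrelated views. It does not involve the labels.

**Theorem 5.** *For every data distribution, every valid augmentation, and all $n\ge1$ and $\lambda>0$,*

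$$\frac{r(\lambda n)}{c(1)}\le\bar G_n^{\rm DA}(\lambda)\le c(\lambda\kappa)\,r(\lambda n).$$

*If $\lambda\le1/\kappa$ and $\lambda n$ is an integer, then also*

$$\frac{\bar B_{\lambda n}}{3(1+v)}\le\bar B^{\rm DA}_n(\lambda)\le3(1+v)\,\bar B_{\lambda n}.$$

The proof is in Appendix B. The bounds are multiplicative, so they are most informative when small losses are attainable, as on curated data (Aitchison, 2021).

For an example, take inputs with $|x|^2=d$ and a kernel $\sum_{j\ge1}\beta_j(\langle x,x'\rangle/d)^j$ with $\beta_j\ge0$ and $\sum_j\beta_j=v$. Fully connected networks with odd activations and no biases have this form. The Schur product bound gives

$$\kappa\le v\,\sup_x\|\mathbb E_t(tx)(tx)^\top\|_{\rm op}/d.$$

For cyclic shifts, the last factor is the largest fraction of an input's energy carried by one Fourier coefficient.

**Insight 2.** For $1\le\lambda\le1/\kappa$, the augmented posterior follows the ordinary learning curve evaluated at $\lambda n$, up to constants. If that curve decays as $n^{-\gamma}$, then cooling from $T=1$ to $T=\kappa$ reduces the loss by a factor of order $\kappa^{-\gamma}$. The less invariant the prior is, the further the guarantee extends.

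## 5 Finite-width networks: DA creates the CPE

We now turn to networks that learn their features, whose posteriors are not log-concave.

**The network.** Let $p(\cdot|x,\theta)=\mathrm{softmax}(\psi_b(Wx))$ with $\theta=(W,b)$. The first layer $W\in\mathbb R^{h\times d}$ has independent $\mathcal N(0,1/d)$ entries under the prior. The remaining weights $b$ have an independent prior, which does not depend on $d$ and has full support on a compact set. The map $\psi_b(u)$ is continuous in $b$, and Lipschitz in $u$ uniformly in $b$. A ReLU network of any fixed depth and width, with bounded upper weights and biases, is an example.

**The task.** Let $x\sim\mathcal N(0,I_d)$ and $y\sim\eta(\cdot|Ux)$. Here $U\in\mathbb R^{s\times d}$ has orthonormal rows, $\eta$ is a fixed link under which every label has positive probability, and $d\ge\max(h,s,2)$.

Let $H$ be the entropy of $y$, which is the best loss attainable without looking at $x$. Let $L^\circ$ be the infimum of $L(MU,b)$ over $M\in\mathbb R^{h\times s}$ and $b$. Neither quantity depends on $d$ or $U$.

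**The augmentation.** Let $\mu$ be any valid distribution over orthogonal matrices for which $t^\top$ has the same law as $t$. In analogy with Section 4, put

$$\kappa=\frac1d\,\mathbb E_x\big\|\mathbb E_t(tx)(tx)^\top\big\|_{\rm op}\in[1/d,1].$$

Cyclic shifts have $\kappa=O(\ln d/d)$. They are valid, for instance, when the label depends on the amplitudes of a few frequencies. Rotations of $d-d_0$ irrelevant coordinates have $\kappa\le(d_0+1)/d$.

**Theorem 6.** *For every $\varepsilon>0$ there are constants $C_0,C_1,C_2>1$, depending only on $\varepsilon$, the link and the network above its first layer, with the following properties.*

*(a) Without DA, no temperature helps. If $1\le n\le d/C_0$, then $B_n(\lambda)\ge H-\varepsilon$ for all $\lambda>0$.*

*(b) With DA but too little cooling, nothing is learned. If $1\le\lambda n\le d/C_0$, then $B_n^{\rm DA}(\lambda)\ge H-\varepsilon$. This also holds for the two proper likelihoods, and when predicted probabilities are averaged over $t$ at test time.*

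*(c) With DA and enough cooling, the task is learned. If $C_1d\le\lambda n\le2C_1d$ and $n\ge C_2\,\kappa d\ln^6(2d)$, then $B_n^{\rm DA}(\lambda)\le L^\circ+\varepsilon$.*

The proof is in Appendix C. Suppose that the network can beat chance, and take $2\varepsilon<H-L^\circ$. Then the number of examples needed to reach loss $L^\circ+\varepsilon$ is

$$\Theta(d/\lambda)\qquad\text{for }1\le\lambda\lesssim\frac1{\kappa\ln^6(2d)} .$$

Thus the linear dependence on $\lambda$ in Section 3 is attained for the Bayes loss.

**Insight 3.** Consider sample sizes with $C_2\kappa d\ln^6(2d)\le n\le d/C_0$. For cyclic shifts this range runs from polylogarithmic to linear in $d$. Without DA, the network is no better than chance at any temperature. With DA it is still no better than chance at $T=1$, but it reaches $L^\circ+\varepsilon$ at $T\asymp n/d$. The resulting CPE has size $H-L^\circ-2\varepsilon$, and it occurs under exact inference with a valid augmentation.

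**Related work on the DA argument.** The closest work is Bachmann et al. (2022). Theorems 1, 5 and 6 establish a predictive form of their effective sample size conjecture, far beyond the Gaussian mean model. Since the theorems concern test loss, they do not require augmented labels to be independent.

Gains from invariance are known for non-Bayesian estimators (Chen et al., 2020; Mei et al., 2021), and recently for feature learning in multi-index models (Waber et al., 2026). They do not address temperature. Dong et al. (2026) bound the augmented risk of variational posteriors by a term proportional to the temperature, in the spirit of (3). McLatchie et al. (2024) show that temperature stops mattering once the posterior has concentrated. In Theorem 6, the temperature decides whether it concentrates.

Seung et al. (1992) found that learning at high temperature depends only on $n/T$. Our results say that DA extends this regime to temperatures far below one.

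Several ingredients of the proofs are classical:

- The chain rule and the resolvability bound follow Barron (1998).
- The recursion in Theorem 1(b) has the form used for greedy maximization by Nemhauser et al. (1978).
- Learning over finite ensembles follows Masegosa (2020) and Morningstar et al. (2022).
- Theorem 6(a) uses the rotation argument of Ng (2004) and Li et al. (2021).

## 6 Conclusions

The temperature limits how much a posterior can learn from each example, and DA does not raise that limit. A large benefit from DA must therefore appear as a CPE. In the two classes of networks studied here, cooling also recovers the benefit.

The bound suggests two ways of staying at $T=1$. One is to build the invariance into the architecture or prior, so that it need not be learned. The other is to let the prior incur a much larger loss per example, which increases $A_0$. This is consistent with the invariant architectures of Bachmann et al. (2022) and the confident priors of Marek et al. (2024).

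The results have limits:

- They concern log-loss, not accuracy.
- Section 3 allows constant-factor gains at $T=1$, and it treats the model average without test-time augmentation.
- We do not claim that the square root in (2) is optimal.
- Theorem 5 gives a long range of temperatures only for kernels without a dominant constant component.
- Theorem 6 assumes Gaussian inputs and fixed width.
- We show that cooling helps until about $T=\kappa$, but not that it stops helping there.

## A Proofs for Section 3

Fix $A$ and $\lambda$, write $\rho_k=\rho_k^\lambda$, and define

$$F_k=-\mathbb E\ln\int \exp\Big(-\lambda\sum_{i\le k}A(\theta,z_i)\Big)d\pi .$$

Then $F_0=0$, and taking the ratio of consecutive integrals gives

$$F_{k+1}-F_k=-\mathbb E\ln\mathbb E_{\rho_k}e^{-\lambda A(\theta,z_{k+1})}. \tag{4}$$

Also, $F_k$ is the expected minimum of (1). Since $A\ge0$, every fixed $\rho$ satisfies

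$$\mathbb E\,\mathrm{KL}(\rho_k\|\pi)\le F_k\le\lambda k\,\mathbb E_\rho\mathbb E_zA+\mathrm{KL}(\rho\|\pi). \tag{5}$$

For $A=\ell$ and $\lambda=1$, equation (4) gives $F_m=m\bar B_m$. Then (5) gives $\bar B_m\le r(m)$.

### A.1 Proof of Theorem 1

Put $\Gamma_k=\lambda\sum_{j<k}G_j^A(\lambda)$. By Jensen's inequality in (4) and the assumption $\mathbb E_zA\le L$,

$$F_k\le\Gamma_k. \tag{6}$$

We may assume $\Gamma_n<\infty$.

(a) The functional $f\mapsto-\ln\int e^{-f}d\pi$ is concave and vanishes at $f=0$. For independent $t_1,\dots,t_n\sim\mu$,

$$\lambda\sum_i\ell_{\rm DA}(\cdot,z_i)=\lambda\,\mathbb E_{t_1,\dots,t_n}\sum_i\ell(\cdot,t_iz_i)+(1-\lambda)\cdot0 .$$

The points $t_iz_i$ are independent with law $\nu$. Concavity therefore gives $F_n\ge\lambda n\bar B_n$, and (6) completes the proof.

(b) Write $R=m\,r(m)$. If $\lambda>m$, then $\Gamma_n\ge\lambda G(\pi)\ge R$, which suffices.

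Now let $\lambda\le m$. Inserting $\rho_k$ in the definition of $r(m)$ and using (5) and (6),

$$R\le m\,G_k^A(\lambda)+\mathbb E\,\mathrm{KL}(\rho_k\|\pi)\le\frac m\lambda(\Gamma_{k+1}-\Gamma_k)+\Gamma_k .$$

This rearranges to $R-\Gamma_{k+1}\le(1-\lambda/m)(R-\Gamma_k)$. Since $\Gamma_0=0$, we get $\Gamma_n\ge(1-e^{-\lambda n/m})R$. Substituting $\Gamma_n=\lambda n\bar G^A_n(\lambda)$ proves the claim. ∎

### A.2 Proof of Proposition 2

Fix $\delta\in(0,1/6)$. Let $\lambda=n\to\infty$, $m=\lceil\lambda n/u\rceil$ and $J=\lceil(1+3\delta)n/u\rceil$.

The input is uniform on $\{1,\dots,J\}$, there are two labels, and the observed label is always $1$. For $\theta\in\{0,1\}^J$, let $p(1|j,\theta)=(1+\theta_j)/2$. Under the prior the $\theta_j$ are independent, with odds $2^{-(1-\delta)\lambda}$ of being $1$.

At inverse temperature $\lambda$, one observation of input $j$ raises these odds to $2^{\delta\lambda}$. Hence

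$$G_k(\lambda)\le\big[(1-1/J)^k+2^{-\delta\lambda}\big]\ln2,\qquad\text{so}\qquad\limsup\bar G_n(\lambda)\le\frac{\ln2}{c(u/(1+3\delta))}.$$

At inverse temperature $1$, each observation only doubles the odds. Among $k<m$ examples, the number of copies of the test input is binomial with mean at most $\lambda/(1+3\delta)\le(1-2\delta)\lambda$. By Chebyshev's inequality it is at most $(1-3\delta/2)\lambda$ with probability tending to one, uniformly in $k$. In that case the posterior odds are at most $2^{-\delta\lambda/2}$. Thus $\bar B_m\to\ln2$. Finally, let $\delta\to0$. ∎

### A.3 Proofs of Theorem 3 and Corollary 4

Fix a distribution $\rho$ and a point $z$. Let $\theta_1,\dots,\theta_S\sim\rho$ be independent, and put $X=\sum_jp(y|x,\theta_j)$ and $\bar p=\mathbb E_\rho p(y|x,\theta)$.

For $w,p\in[0,1]$, convexity in $p$ gives $w^p\le1-p+pw$. Therefore

$$\mathbb E\frac1{1+X}=\int_0^1\mathbb E\,w^X\,dw\le\int_0^1(1-\bar p+\bar pw)^S\,dw\le\frac1{(S+1)\bar p}.$$

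By Jensen's inequality,

$$\mathbb E\Big[-\ln\frac{1+X}{S+Y}\Big]\le-\ln\bar p+\ln\frac{S+Y}{S+1}\le-\ln\bar p+\frac{Y}{S+1}.$$

Apply the bound $\bar B_m\le r(m)$ to the ensemble model, with $\rho^{\otimes S}$ as the trial distribution. This gives

$$\bar B^{(S)}_m\le B(\rho)+\frac Y{S+1}+\frac{S\,\mathrm{KL}(\rho\|\pi)}m$$

for every $\rho$, and in particular for every realization of $\hat\rho$.

The hypothesis on $\hat\rho$ and $A\ge0$ give $\mathbb E\,\mathrm{KL}(\hat\rho\|\pi)\le\lambda nA_0$. Hence

$$\bar B^{(S)}_m\le\mathbb E\,B(\hat\rho)+\frac Y{S+1}+\frac{S\lambda nA_0}m. \tag{7}$$

Choosing $S=\lfloor\sqrt{Ym/(\lambda nA_0)}\rfloor$ proves (2). If $A_0=0$, let $S\to\infty$ instead.

Under perfect specification, average (7) over $\theta^*$ before choosing $S$. The Bayesian predictive based on $m$ examples minimizes the averaged log-loss among all rules that use at most $m$ examples. So $B_m\le\bar B_m^{(S)}$ after averaging, which proves the last statement of Theorem 3.

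Part (a) of Corollary 4 follows from Theorem 1(a). Part (b) follows from $\bar B_{Kn}\le(1+\lambda^*/K)\bar G_n^{\rm DA}(\lambda^*)$. For part (c), the error term in (2) with $m=Kn$ is at most $\delta/2$ throughout the stated range of $\lambda$. ∎

## B Proofs for Section 4

We use the Brascamp–Lieb inequality (1976). If $\rho$ is proportional to a standard Gaussian measure times $e^{-V}$ with $V$ convex, then $\mathrm{Var}_\rho f\le\mathbb E_\rho|\nabla f|^2$.

**Lemma 7.** *In the model of Section 4, let $\rho$ be a tempered posterior with or without DA. For every $z$ and $\lambda>0$,*

$$-\ln\mathbb E_\rho e^{-\lambda\ell_{\rm DA}(\theta,z)}\ge\frac{\lambda\,\mathbb E_\rho\ell_{\rm DA}(\theta,z)}{c(\lambda\kappa)}.$$

*Moreover, $G(\rho)\le c(v)B(\rho)$.*

*Proof.* Suppose first that $\phi$ has finitely many coordinates. The function $f=\ell_{\rm DA}(\cdot,z)$ is convex.

Let $e_t\in\mathbb R^Y$ be the vector $p(\cdot|tx,\theta)$ minus the indicator of $y$. Then $\nabla f=\mathbb E_t[e_t\phi(tx)^\top]$. Applying Cauchy–Schwarz to each row gives $|\nabla f|^2\le\kappa\,\mathbb E_t|e_t|^2$. By Pinsker's inequality,

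$$|e_t|^2\le2(1-p(y|tx,\theta))^2\le\ell(\theta,tz).$$

Hence $|\nabla f|^2\le\kappa f$.

Let $\Lambda(u)=-\ln\mathbb E_\rho e^{-uf}$, and let $\rho_u\propto e^{-uf}\rho$. For $u\ge0$, the Brascamp–Lieb inequality applies to $\rho_u$, so

$$-\Lambda''(u)=\mathrm{Var}_{\rho_u}f\le\kappa\,\mathbb E_{\rho_u}f=\kappa\Lambda'(u).$$

Thus $\Lambda'(u)\ge e^{-\kappa u}\,\mathbb E_\rho f$. Integrating over $[0,\lambda]$ proves the first claim.

For the second claim, repeat the argument with $f=\ell(\cdot,z)$, for which $|\nabla f|^2\le vf$. Take $\lambda=1$ and average over $z$.

For infinitely many features, truncate $\phi$. This increases neither $\kappa$ nor $v$. The log-loss is Lipschitz in the logits, so the truncated losses converge in $L^2(\pi)$. The factors $e^{-\lambda f}$ lie in $[0,1]$, so for fixed data both sides of each pointwise inequality converge. ∎

**Proof of Theorem 5.** The lower bound on $\bar G^{\rm DA}_n(\lambda)$ is Theorem 1(b) with $m=\lambda n$. For the upper bound, combine (4), Lemma 7, validity and (5):

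$$\frac{\lambda n\,\bar G_n^{\rm DA}(\lambda)}{c(\lambda\kappa)}\le F_n\le\lambda n\,r(\lambda n).$$

Next let $m=\lambda n$ be an integer and let $\lambda\kappa\le1$. These bounds, together with $B\le G\le c(v)B$, give

$$\frac{r(m)}{c(1)c(v)}\le\bar B_n^{\rm DA}(\lambda)\le c(1)\,r(m).$$

Theorem 1(b) for ordinary Bayesian inference with $m$ examples gives, in the same way,

$$\frac{r(m)}{c(1)c(v)}\le\bar B_m\le r(m).$$

Since $c(1)^2c(v)\le3(1+v)$, the result follows. ∎

## C Proofs for Section 5

Throughout, $C$ denotes constants that depend only on $h$, $s$, the link and the network above its first layer. For each label $y$, the function $u\mapsto-\ln\mathrm{softmax}_y(\psi_b(u))$ is $C$-Lipschitz and at most $C$ at $u=0$. In particular $L_0\le C$.

By (5), for each of the three training losses,

$$\mathbb E\,\mathrm{KL}(\rho_n^\lambda\|\pi)\le C\lambda n. \tag{8}$$

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi e^f$.

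### C.1 Proof of Theorem 6(a) and (b)

Let $Q=(WW^\top)^{-1/2}W$, which almost surely has orthonormal rows, and put $\omega=\|QU^\top\|_F^2$.

Gebelein's inequality (1941) states that any functions of the standard Gaussian vectors $Qx$ and $Ux$ have correlation at most $\|QU^\top\|_{\rm op}$ in absolute value. For fixed $\theta$, the probability $p(y|x,\theta)$ is a function of $Qx$.

Write $\nu(y)$ for the label marginal. Using $\ln w\le w-1$, any $\rho\ll\pi$ satisfies

$$
\begin{aligned}
H-B(\rho)&\le\mathbb E_\rho\mathbb E_z\frac{p(y|x,\theta)}{\nu(y)}-1\\
&=\mathbb E_\rho\sum_y\frac{\mathrm{Cov}_x\big(p(y|x,\theta),\eta(y|Ux)\big)}{\nu(y)}\le C\,\mathbb E_\rho\sqrt\omega .
\end{aligned}\tag{9}
$$

By validity, the same bound holds when the predicted probabilities are averaged over $t$.

Suppose one of $Q,U$ is fixed and the other is uniformly distributed. Then each of the $hs$ entries of $QU^\top$ is distributed as one coordinate of a uniform unit vector. The even moments of that coordinate are at most those of $\mathcal N(0,1/d)$. By convexity of the exponential,

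$$\mathbb E\exp\Big(\frac{d\,\omega}{4hs}\Big)\le\sqrt2. \tag{10}$$

(b) Under the prior, $Q$ is uniform. So (8), (10) and Donsker–Varadhan give $\mathbb E\,\mathbb E_{\rho_n^\lambda}\omega\le C(1+\lambda n)/d$. By (9), the Bayes loss is at least $H-C\sqrt{(1+\lambda n)/d}$.

(a) The prior and the input distribution are rotation invariant. Without DA, $B_n(\lambda)$ is therefore the same for all $U$, and we may draw $U$ uniformly.

A posterior draw $\theta$ depends on $U$ only through the data, and the inputs are independent of $U$. Hence the mutual information satisfies $I(U;\theta)\le n\ln Y$, whatever $\lambda$ is. Apply Donsker–Varadhan to the joint law of $(U,\theta)$ and the product of its marginals. With (10), this gives $\mathbb E\,\omega\le C(1+n)/d$. By (9), $B_n(\lambda)\ge H-C\sqrt{(1+n)/d}$. ∎

### C.2 A uniform law for augmented samples

Put $q=\kappa d\ge1$. Let $\mathcal F$ be the set of $1$-Lipschitz functions $f:\mathbb R^h\to\mathbb R$ with $f(0)=0$. Define $g_{W,f}(x)=\mathbb E_tf(Wtx)$ and

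$$Z=\sup_{\|W\|_F\le1,\ f\in\mathcal F}\Big|\frac1n\sum_{i=1}^ng_{W,f}(x_i)-\mathbb E\,g_{W,f}\Big| .$$

**Lemma 8.** *If $n\ge q$, then $\mathbb EZ\le C\zeta$, where*
$$\zeta=\ln(2d)\,(q/n)^{1/6}+n^{-1/(2h+2)}.$$

We use four standard facts.

1. *Dual Sudakov inequality* (Ledoux & Talagrand, 1991, §3.3). For any norm $\|\cdot\|_*$, the Euclidean unit ball can be partitioned into $\exp(C(\mathbb E\|\Xi\|_*)^2/\delta^2)$ sets of $\|\cdot\|_*$-diameter at most $\delta$. Here $\Xi$ is a standard Gaussian vector.
2. *Gaussian concentration.* A centered $\sigma$-Lipschitz function of a standard Gaussian vector is sub-Gaussian with parameter $\sigma$. The maximum of $N$ such variables has mean at most $\sigma\sqrt{2\ln N}$.
3. *Powers–Størmer inequality* (1970). Positive semidefinite matrices satisfy $\|V^{1/2}-V'^{1/2}\|_F^2\le\|V-V'\|_1$, where $\|\cdot\|_1$ is the nuclear norm.
4. *Entropy of Lipschitz functions* (Kolmogorov & Tikhomirov, 1959). For $R\ge1$, some subset of $\mathcal F$ of size at most $\exp(CR^{2h})$ approximates every $f\in\mathcal F$ to within $1/R$ on the ball of radius $R$.

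*Proof.* We first bound $Z_\Phi$, the same supremum with $f$ restricted to a finite set $\Phi\subset\mathcal F$. The idea is to reveal $x$ along a chain of subspaces adapted to $W$. The early increments have few possible forms, and the late ones have small variance.

**Step 1: the subspaces.** Define $\Sigma_W=\mathbb E_t[t^\top W^\top Wt]$, whose trace is $\|W\|_F^2$, and the norm

$$\|W\|_*=\|\Sigma_W\|_{\rm op}^{1/2}=\sup_{|x|=1}\big(\mathbb E_t|Wtx|^2\big)^{1/2}.$$

Let $\Xi$ be a standard Gaussian $h\times d$ matrix. Summing over its rows and using that $t^\top$ has the law of $t$, we get $\mathbb E\|\Xi\|_*^2\le hq$.

Put $\epsilon=(q/n)^{1/3}\le1$, $J=\lceil\log_2d\rceil$ and $\delta_j=\epsilon2^{-j/2}$. We construct nested partitions of $\{\|W\|_F\le1\}$.

- At level $0$, the $h\times h$ matrices $WW^\top$ in one cell are within $\epsilon$ of each other in nuclear norm. This needs at most $(C/\epsilon)^{h^2}$ cells.
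- At level $j\ge1$, we refine level $j-1$ using Fact 1, so that cells have $\|\cdot\|_*$-diameter at most $\delta_j$.

The number $N_j$ of cells at level $j$ satisfies

$$\ln N_j\le Cq2^j/\epsilon^2. \tag{11}$$

Fix a representative in each cell, and let $W_j$ be the representative of the level-$j$ cell containing $W$. Put $P_0=0$. Let $P_j$ be the orthogonal projection onto the span of the range of $P_{j-1}$ and the top $\min(2^j,d)$ eigenvectors of $\Sigma_{W_j}$. Then $P_j$ depends only on the level-$j$ cell, its rank is at most $2^{j+1}$, and $P_J=I$.

Since $\operatorname{tr}\Sigma_{W_j}\le1$, the remaining eigenvalues of $\Sigma_{W_j}$ are at most $2^{-j}$. So every $W'$ in the level-$j$ cell satisfies

$$\big(\mathbb E_t|W'tx|^2\big)^{1/2}\le(2^{-j/2}+\delta_j)|x|\le2\cdot2^{-j/2}|x|\qquad\text{whenever }P_jx=0. \tag{12}$$

The final bound also holds for $j=0$.

For $f\in\Phi$, let $g^j_W=\mathbb E[g_{W,f}(x)\mid P_jx]$ and $\Delta^j_W=g^j_W-g_W^{j-1}$. Then

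$$g_{W,f}-\mathbb Eg_{W,f}=\sum_{j=1}^J\Delta^j_W .$$

The matrices $W$ and $W_j$ share the projections $P_0,\dots,P_j$.

**Step 2: replacing $W$ by $W_j$ in the $j$-th increment.** Let $i\in\{j-1,j\}$. Since $t$ is orthogonal,

$$g^i_W(x)=\mathbb E_t\mathbb E_\xi\, f\big(WtP_ix+V_t^{1/2}\xi\big),\qquad V_t=WW^\top-(WtP_i)(WtP_i)^\top,$$

where $\xi\sim\mathcal N(0,I_h)$. Let $V_t'$ be the corresponding matrix for $W_j$. We have

$$\mathbb E_t\|(W-W_j)tP_i\|_F^2\le2^{j+1}\delta_j^2=2\epsilon^2 .$$

It follows that

$$\mathbb E_t\|V_t-V_t'\|_1\le\epsilon+2\,\mathbb E_t\|(W-W_j)tP_i\|_F\le4\epsilon.$$

By Fact 3 and the Lipschitz property of $f$, we get $|g^i_W(x)-g^i_{W_j}(x)|\le\delta_j|P_jx|+2\sqrt\epsilon$. Hence

$$|\Delta^j_W(x)-\Delta^j_{W_j}(x)|\le2\delta_j|P_jx|+4\sqrt\epsilon .$$

For each cell, $\frac1n\sum_k|P_jx_k|$ is an $n^{-1/2}$-Lipschitz function of the sample, with mean at most $2^{(j+1)/2}$. Fact 2 and (11) give

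$$
\begin{aligned}
\mathbb E\sup_{W,f}\frac1n\sum_{k=1}^n\big|\Delta^j_W(x_k)-\Delta^j_{W_j}(x_k)\big|
&\le2\delta_j\Big(2^{(j+1)/2}+\sqrt{2\ln N_j/n}\Big)+4\sqrt\epsilon\\
&\le C\big(\sqrt\epsilon+\sqrt{q/n}\big).
\end{aligned}\tag{13}
$$

**Step 3: the representatives.** Given $P_{j-1}x$, the variable $\Delta^j_{W_j}(x)$ has mean zero. By (12) at level $j-1$, it is a $2\cdot2^{-(j-1)/2}$-Lipschitz function of the independent Gaussian vector $(P_j-P_{j-1})x$. It is therefore sub-Gaussian with squared parameter $8\cdot2^{-j}$.

There are at most $N_j|\Phi|$ such functions, so

$$
\begin{aligned}
\mathbb E\max_{W_j,f}\Big|\frac1n\sum_{k=1}^n\Delta^j_{W_j}(x_k)\Big|
&\le4\sqrt{\frac{2^{-j}\ln(2N_j|\Phi|)}n}\\
&\le\frac C\epsilon\sqrt{\frac qn}+4\cdot2^{-j/2}\sqrt{\frac{\ln(2|\Phi|)}n}.
\end{aligned}\tag{14}
$$

Sum (13) and (14) over $j$. Both $\sqrt\epsilon$ and $\epsilon^{-1}\sqrt{q/n}$ equal $(q/n)^{1/6}$, so

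$$\mathbb EZ_\Phi\le C\ln(2d)(q/n)^{1/6}+C\sqrt{\ln(2|\Phi|)/n}. \tag{15}$$

**Step 4: all Lipschitz functions.** Let $R=n^{1/(2h+2)}$. Let $\Phi$ consist of the set in Fact 4 together with $f_0(u)=(|u|-R)_+$. Every $f\in\mathcal F$ then has an $\tilde f\in\Phi$ with $|f-\tilde f|\le1/R+2f_0$ on all of $\mathbb R^h$.

Also $\mathbb Eg_{W,f_0}\le\mathbb E|Wx|^2/(4R)\le1/(4R)$. Consequently $Z\le3Z_\Phi+3/R$. Since $\sqrt{\ln(2|\Phi|)/n}\le C/R$, the lemma follows from (15). ∎

### C.3 Proof of Theorem 6(c)

**The generalization gap.** Let $\mathcal G$ consist of the functions $g_{W,f}$ of Lemma 8 and the constant $1$. Put

$$Z'=\sum_{y=1}^Y\ \sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{y_i=y\}g(x_i)-\mathbb E\big[\mathbf 1\{y_1=y\}g(x_1)\big]\Big| .$$

We apply three standard steps in $L^2$ (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4). We symmetrize, remove the indicators by the contraction principle, and desymmetrize. Since $|\mathbb Eg|\le1$ on $\mathcal G$, this gives

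$$\|Z'\|_2\le Y\big(4\|Z\|_2+2n^{-1/2}\big).$$

Each $g$ is $1$-Lipschitz, so $Z$ is an $n^{-1/2}$-Lipschitz function of the inputs. The Gaussian Poincaré inequality gives $\|Z\|_2\le\mathbb EZ+n^{-1/2}$. By Lemma 8, $\|Z'\|_2\le C\zeta$.

Now fix $\theta=(W,b)$ and a label $y$, and let $f(u)=-\ln\mathrm{softmax}_y(\psi_b(u))$. For $W\ne0$, the function

$$u\mapsto\frac{f(\|W\|_Fu)-f(0)}{C\|W\|_F}$$

belongs to $\mathcal F$. By validity, $\mathbb E_z\ell_{\rm DA}=L$. Hence, for all $\theta$ simultaneously,

$$L(\theta)-\frac1n\sum_{i=1}^n\ell_{\rm DA}(\theta,z_i)\le C(1+\|W\|_F)\,Z'.$$

Since $\mathbb E_\pi\exp(d\|W\|_F^2/4)=2^{hd/2}$, Donsker–Varadhan and (8) give $\mathbb E\,\mathbb E_{\rho_n^\lambda}\|W\|_F^2\le C(1+\lambda n/d)$. By Cauchy–Schwarz and (3),

$$B_n^{\rm DA}(\lambda)\le G_n^{\rm DA}(\lambda)\le r(\lambda n)+C\sqrt{1+\lambda n/d}\ \zeta. \tag{16}$$

**The resolvability.** The loss $L(MU,b)$ does not depend on $d$ or $U$, and it is continuous in $b$. So we can choose a matrix $M$ and a set $\mathcal B$ of positive prior mass, both independent of $d$, such that $L(MU,b)\le L^\circ+\varepsilon/4$ for all $b\in\mathcal B$.

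Define $\rho$ as follows. Draw $b$ from its prior conditioned on $\mathcal B$. Draw $W$ as $MU$ plus independent $\mathcal N(0,\sigma^2/d)$ entries. Then

$$G(\rho)\le L^\circ+\varepsilon/4+C\sigma\sqrt h,$$

which is at most $L^\circ+\varepsilon/2$ for a small constant $\sigma$. Moreover,

$$\mathrm{KL}(\rho\|\pi)=\frac d2\|M\|_F^2+\frac{hd}2\big(\sigma^2-1-2\ln\sigma\big)+\ln\frac1{\pi(\mathcal B)}\le C_\varepsilon d,$$

where $C_\varepsilon$ does not depend on $d$. Thus $r(\lambda n)\le L^\circ+3\varepsilon/4$ whenever $\lambda n\ge C_1d$, with $C_1=\max(2,4C_\varepsilon/\varepsilon)$.

Finally, suppose that $\lambda n\le2C_1d$ and $n\ge C_2\,q\ln^6(2d)$. Then $n\ge q$ and $\zeta\le C_2^{-1/6}+C_2^{-1/(2h+2)}$. For $C_2$ large enough, the last term in (16) is at most $\varepsilon/4$. Therefore $B_n^{\rm DA}(\lambda)\le L^\circ+\varepsilon$. ∎
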